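# Adversarial alignment identifies the domain shift

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Identifiability; Log-concave measures

## Abstract

Bounds for unsupervised domain adaptation (UDA), including the adversarially robust bound of Shi and Liu, contain a joint error $\lambda$ that depends on the learned features and on the missing target labels. No divergence between feature distributions controls this term. We prove that the adversarial discrepancy (AD) does, when the two domains are unknown nonlinear images of a common log-concave latent variable without symmetries. If a feature generator is robust and uncollapsed on the source, and has small AD against affine discriminators, then it gives nearly equal features to corresponding source and target inputs. This yields a robust target error bound without $\lambda$. For near-isometric images, it also yields an algorithm whose sample complexity is polynomial in the latent dimension $d$. In the same model, every learner that evaluates its feature generators only on clean examples needs $2^{\Omega(d)}$ samples. The main tool is a dimension-free rigidity theorem: a map that does not stretch most small balls, and nearly preserves the variance of a log-concave measure, is close to an isometry.

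## 1. Introduction

Most UDA methods learn features on which the two domains look alike, and then fit a classifier to the source labels [9]. The usual justification bounds the target error by the source error, a discrepancy, and the error $\lambda$ of the best joint classifier [4]. Shi and Liu [19] prove a robust version,
$$\mathrm{err}^{adv}_Q(h,f_Q)\le \mathrm{err}^{adv}_P(h,f_P)+\mathrm{disc}_{adv}(P,Q)+\lambda, \tag{1}$$
and train a feature generator $\psi$ to reduce the first two terms.

Once $\psi$ is learned, however, $\lambda$ depends on $\psi$. A generator can match the feature distributions exactly while pairing every target point with a source point of the wrong class [13,23]. Thus (1) does not show that alignment works, even when a perfect generator is available.

We show that AD contains information that closes this gap. A classical discrepancy sees only where inputs are mapped. AD also sees how far an attack can move their features, so a small AD carries the local geometry of the source over to the target. The difficulty is to turn this local information into a global correspondence. In high dimension, the attack neighborhoods of sample points do not overlap, and the segment between two typical points crosses regions of exponentially small probability.

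**Contributions.**

- We prove that a small AD forces a robust, uncollapsed generator to recover the latent variable in both domains up to a rigid motion. For asymmetric latent distributions, this removes $\lambda$ from (1) (Theorem 4.5, Corollary 4.8).
- We give an algorithm that finds the correspondence from polynomially many unpaired examples (Theorem 5.1).
- We prove an exponential lower bound, in the same model, for learners that use no attacks (Theorem 6.1).
- We prove a rigidity theorem for all log-concave measures. Its relative error depends on the measure only through the Poincaré constant (Theorem 7.1).

## 2. Related work

**Robust domain adaptation.** Deng et al. [6] and Shi and Liu [19] define adversarial discrepancies and bound their estimation error. Both works retain a joint error term. The failure of invariant representations to control such a term was shown in [13,23].

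**Identifiability of domain maps.** Gulrajani and Hashimoto [10] identify linear domain maps from an asymmetry condition on third moments. Proposition 4.7 uses the same idea. Nonlinear maps have been identified with the help of auxiliary variables [20]. Syrota et al. [21] show that an alignment preserving distances and distributions is unique exactly when the underlying metric measure space has no symmetry. Our question is whether approximate, one-sided information about typical attack neighborhoods forces a learned map to preserve distances at all.

**Local isometry.** Exact local isometry identifies latent variables up to a rigid motion [12]. Buchholz and Schölkopf [5] prove a stable version. It requires a two-sided bound on the distance of the Jacobian from the rotations, and its constant depends on the dimension, the domain and density bounds. The related bound in [16] also has a dimension-dependent constant. Nicollier et al. [17] prove approximate identifiability for a mean-square alignment loss, under a spectral condition on the latent law. Theorem 7.1 needs only a one-sided bound, holds for every log-concave law, and has no explicit dependence on the dimension.

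**Maximum variance unfolding.** Maximizing variance under local distance constraints is due to Weinberger and Saul [22]. Its analysis in [1] uses a neighborhood graph on a dense sample, whose size is exponential in $d$. We replace the graph by attacks on the generator.

**Log-concave measures.** We use the moment map estimates of Klartag [14] and Fathi [7]. Conditioning on a weak Gaussian observation is an idea from Eldan's stochastic localization [11].

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. For a vector, $\mathrm{Var}\,X=\mathbb E|X-\mathbb EX|^2$. Rigid motions include reflections. In estimates, $C$ and $c$ denote positive absolute constants.

### 3.1. Adversarial discrepancy

The input space $\mathcal X$ is a metric space with compact closed balls, for example a closed subset of a finite-dimensional $\ell_r$ space. Let $N(x)$ be the closed ball of radius $\varepsilon\in(0,1]$ around $x$. The source and target are $\langle P,f_P\rangle$ and $\langle Q,f_Q\rangle$. For a loss $\ell$ and $D\in\{P,Q\}$, put
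$$\mathrm{err}_D(h,f)=\mathbb E_D\,\ell(h(x),f(x)),\qquad \mathrm{err}^{adv}_D(h,f)=\mathbb E_D\sup_{a\in N(x)}\ell(h(a),f(x)).$$
The AD of a class $H$ is $\sup_{h,h'\in H}|\mathrm{err}^{adv}_P(h,h')-\mathrm{err}^{adv}_Q(h,h')|$ [19].

A *generator* is a $\Lambda$-Lipschitz map $\psi:\mathcal X\to\mathbb R^d$, where $\Lambda\ge1$ may be large. We use the Euclidean loss and affine 1-Lipschitz discriminators $c',c'':\mathbb R^d\to\mathbb R^{d+1}$:
$$\mathrm{disc}_{adv}(\psi)=\sup_{c',c''}\Big|(\mathbb E_P-\mathbb E_Q)\sup_{a\in N(x)}|c'(\psi(a))-c''(\psi(x))|\Big|.$$
Richer discriminators only increase AD, so the identification results also apply to them. The *stretch* of $\psi$ is
$$r_\psi(x)=\varepsilon^{-1}\sup_{a\in N(x)}|\psi(a)-\psi(x)|\in[0,\Lambda].$$

### 3.2. Latent model

**Assumption 3.1.**

1. The latent variable $Z\sim\mu$ is centered and log-concave in $\mathbb R^d$, with support $\Omega$ and covariance $\Sigma\succeq I$.
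2. $P$ and $Q$ are the laws of $g_P(Z)$ and $g_Q(Z)$, for unknown 1-Lipschitz maps $g_P,g_Q:\Omega\to\mathcal X$.
3. The labels satisfy $f_P\circ g_P=f_Q\circ g_Q$.

The condition $\Sigma\succeq I$ fixes the unit of length. The domains may have disjoint supports, and the common labeling function is arbitrary.

Let $V=\mathrm{tr}\,\Sigma\ge d$. Let $K$ be the Poincaré constant of $\mu$, so that $\mathrm{Var}\,u(Z)\le K\,\mathbb E|\nabla u(Z)|^2$ for locally Lipschitz $u$. Then $1\le\|\Sigma\|\le K\le C\|\Sigma\|\log(d+1)$, where the last inequality is from [15]. Put $T_D=\psi\circ g_D$. We want to control the unobservable *misalignment*
$$\mathrm{mis}(\psi)=\|T_P(Z)-T_Q(Z)\|_2 .$$

### 3.3. Symmetries

Composing $g_Q$ with a rigid symmetry of $\mu$ changes nothing that a learner can observe. To measure this ambiguity, define
$$\zeta(X,X')=\sup_{|\theta|=1,\ t\in\mathbb R}\big|\,\mathbb E|\langle\theta,X\rangle-t|-\mathbb E|\langle\theta,X'\rangle-t|\,\big|,$$
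$$\omega(s)=\sup\{\|R(Z)-Z\|_2:\ R\text{ rigid},\ \zeta(R(Z),Z)\le s\}.$$
The function $t\mapsto\mathbb E|u-t|$ determines the law of $u$. Hence, by the Cramér–Wold theorem, $\zeta$ is a metric on laws with finite mean. It is unchanged when one rigid motion is applied to both arguments, and $\zeta(X,X')\le\|X-X'\|_2$.

## 4. Theoretical analysis of adversarial alignment

We first check that the model does not by itself make classical alignment work.

**Example 4.1.** Let $W_1,\dots,W_d$ be independent with density $2w/3$ on $[1,2]$, so that $W_i^2$ is uniform on $[1,4]$. Put $Z_i=(4+i/d)(W_i-14/9)$, and take the label $\mathbb 1[W_1^2>5/2]$. Let $S:\Omega\to\Omega$ replace $W_1$ by $\sqrt{5-W_1^2}$. This is a 2-Lipschitz involution that preserves $\mu$ and flips the label almost surely.

If $T_P=\mathrm{id}$ and $T_Q=S$, the features lose no information and have the same law in both domains. Yet the source and target 0-1 errors of every classifier on these features sum to 1.

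### 4.1. The alignment score

**Definition 4.2.** The *alignment score* $J$ of a generator is given by
$$J_0(\psi)=\frac{\mathrm{disc}_{adv}(\psi)}{\varepsilon}+\mathbb E_P|r_\psi-1|,\qquad J(\psi)=J_0(\psi)+\Big(1-\frac{\mathrm{Var}_P\,\psi}{V}\Big)_+ .$$

The target enters only through AD. The other two terms fix the robustness of the source features and prevent their collapse. The score is small for a robust inverse of $g_P$ and $g_Q$.

**Proposition 4.3.** *Suppose $\psi^*\circ g_P=\psi^*\circ g_Q=\mathrm{id}$. Suppose also that $\psi^*(N(x))\subset\Omega$ and $r_{\psi^*}(x)\le1+s$ for all $x\in g_P(\Omega)\cup g_Q(\Omega)$. Then $J(\psi^*)\le2s$.*

If the attack perturbs the latent variable, then $\mathcal X$ is isometric to two separated copies of $\Omega$, and $s=0$. For $\ell_2$ attacks on disjoint, smooth, isometric embeddings of a compact $\Omega$, nearest-point projection gives $s=O(\varepsilon)$, as in Appendix B.7.

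The next result shows the mechanism in the exact case, where log-concavity is not needed and the radius is arbitrary.

**Proposition 4.4.** *Let $d\ge2$ and $\varepsilon>0$. In place of Assumption 3.1(1), let $\mu$ have a positive density on $\mathbb R^d$ and a finite mean. If $T_P=\mathrm{id}$ and $J_0(\psi)=0$, then $T_Q$ is a rigid motion preserving $\mu$.*

Both propositions are proved in Appendix B.3.

### 4.2. Error bounds without the joint error

The following theorem is our main result. Its proof is in Appendix B.4.

**Theorem 4.5 (Adversarial alignment identifies the shift).** *Under Assumption 3.1, let $\psi$ be any generator with $J(\psi)\le1$, and put*
$$\mathcal E=CK^2\Lambda^2\,(J(\psi)+\varepsilon)^{1/8}\sqrt V .$$
*There are rigid motions $R_P,R_Q$ with $\|T_D(Z)-R_D(Z)\|_2\le\mathcal E$ for $D=P,Q$. Moreover,*
$$\mathrm{mis}(\psi)\le2\mathcal E+\omega(3\mathcal E).$$

**Remark 4.6.** Since $\sqrt V=\|Z\|_2$, the relative error $\mathcal E/\sqrt V$ depends on $d$ only through $K$. The theorem holds for every generator with a small score, however it was found. It does not assume that $\psi$, $g_P$ or $g_Q$ is injective.

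The modulus $\omega$ vanishes at zero exactly when identification is possible. It has a polynomial bound under a nondegeneracy condition on the first three moments.

**Proposition 4.7.** *We have $\omega(s)\to0$ as $s\to0$ if and only if $\mu$ has no rigid symmetry other than the identity. Suppose that, for some $\gamma\in(0,1]$, the eigenvalues of $\Sigma$ are simple and at least $\gamma$ apart, and $|\mathbb E\langle e,Z\rangle^3|\ge\gamma$ for each unit eigenvector $e$. Then for $0<s\le1$,*
$$\omega(s)\le CK^{7/2}\gamma^{-2}\sqrt d\;s\log^2(2/s).$$

We now remove $\lambda$ from (1). The threat model used for evaluation may differ, in norm and in radius, from the one used for alignment.

**Corollary 4.8.** *Let $\ell\le1$ be a symmetric nonnegative loss obeying the triangle inequality, and let $h=\chi\circ\psi$ for any classifier $\chi$. Compute adversarial errors in any threat model, and let $\mathrm{disc}'_{adv}$ be the AD, in that model, of any class containing $h$. For $\rho>0$, define the source margin error*
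$$\mathrm{err}^{(\rho)}_P=\mathbb E_P\sup_{|v|\le\rho}\ell(\chi(\psi(x)+v),f_P(x)).$$
*Under the assumptions of Theorem 4.5,*
$$\mathrm{err}^{adv}_Q(h,f_Q)\le\mathrm{err}^{adv}_P(h,f_P)+\mathrm{disc}'_{adv}+2\,\mathrm{err}^{(\rho)}_P+\frac{(2\mathcal E+\omega(3\mathcal E))^2}{\rho^2}.$$

No term on the right involves target labels. The proofs of Proposition 4.7 and Corollary 4.8 are in Appendix B.5.

## 5. Algorithm

The learner need not know $V$, $\mu$, $g_P$ or $g_Q$. It is given a class $\Psi$ of generators, a tolerance $\eta$, and independent samples of $m$ source and $n$ target inputs. With hats denoting empirical quantities, it returns
$$\hat\psi\in\arg\max\big\{\widehat{\mathrm{Var}}_P\,\psi:\ \psi\in\Psi,\ \hat J_0(\psi)\le2\eta\big\}. \tag{2}$$
A maximizer up to an additive $\eta$ suffices. A classifier is then trained on the labeled source features.

**Theorem 5.1.** *Let all $\psi\in\Psi$ satisfy $|\psi|\le M$, where $M\ge1$, and let $\mathcal N(u)$ be the $u$-covering number of $\Psi$ in the supremum norm. Suppose some $\psi^*\in\Psi$ has $J(\psi^*)\le\eta\le1/7$. If*
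$$m,n\ge\frac{CM^4}{\varepsilon^2\eta^2}\Big(\log\mathcal N\Big(\frac{c\,\varepsilon\eta}{M}\Big)+d^2\log\frac{M}{\varepsilon\eta}+\log\frac2\alpha\Big),$$
*then $J(\hat\psi)\le7\eta$ with probability at least $1-\alpha$.*

*Under the moment condition of Proposition 4.7, it follows that $\mathrm{mis}(\hat\psi)\le\beta$ once $\varepsilon$ and $\eta$ are at most the reciprocal of a fixed polynomial in $d,K,\Lambda,1/\gamma,1/\beta$.*

The proof is in Appendix B.6. For norm-bounded networks with $p$ weights on a bounded input space, $\log\mathcal N(u)$ is of order $p$ up to logarithms of the norm bounds, the depth and $1/u$. The sample complexity is then polynomial in all parameters.

## 6. A lower bound for learners without attacks

A *clean learner* receives any number of labeled source inputs, $n$ target inputs and a target test input. It also receives the value of every $\psi\in\Psi$ at these points, but it cannot evaluate the generators elsewhere. It must label the test input.

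This covers the selection of a generator by any divergence between clean features. It also covers methods based on distances between sample points, such as Gromov–Wasserstein matching and graph-based manifold learning.

**Theorem 6.1.** *For every $d$ there is a family of binary classification problems satisfying Assumption 3.1, with $\ell_2$ attacks and*
$$|\Psi|=2,\quad K\le C,\quad\gamma\ge c/d,\quad\Lambda,M\le C\sqrt d,\quad\min_\Psi J\le C\varepsilon\ \text{ for all }\varepsilon\le c,$$
*for which the following hold.*

1. *With $\mathrm{poly}(d)$ samples and suitable $\varepsilon,\eta$, rule (2) returns a generator with $\mathrm{mis}=0$ with probability at least $0.99$.*
2. *If $n+1\le3^{d/2}/2$, every clean learner has expected target error at least $3/8$ on some problem of the family.*

The error in part 2 is the ordinary classification error. Adversarial examples can therefore give an exponential saving even when robustness is not the goal. The construction, in Appendix B.7, uses an input dimension exponential in $d$. The sample size in part 1 does not depend on that dimension.

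## 7. Rigidity for log-concave measures

The results above rest on the following theorem, proved in Appendix B.1.

**Theorem 7.1 (Dimension-free rigidity).** *Let $Z$ satisfy Assumption 3.1(1). Let $T:\Omega\to\mathbb R^k$ be $\Lambda$-Lipschitz, with $k\ge d$ and $\Lambda\ge1$. For $0<\varepsilon\le1$, put*
$$r(z)=\varepsilon^{-1}\sup\{|T(z')-T(z)|:\ z'\in\Omega,\ |z'-z|\le\varepsilon\}.$$
*Suppose $\|(r(Z)-1)_+\|_2\le\delta$ and $\mathrm{Var}\,T(Z)\ge(1-\delta)V$. Then some affine isometry $R:\mathbb R^d\to\mathbb R^k$ satisfies*
$$\mathbb E|T(Z)-R(Z)|^2\le CK^2\Lambda^3\big(\sqrt\delta+\varepsilon^{1/3}\big)V .$$

**Remark 7.2.** Summing the local bound along segments does not prove this. The midpoint of two independent standard Gaussian vectors has norm about $\sqrt{d/2}$. That region has mass $e^{-\Omega(d)}$, so the first hypothesis says almost nothing about it.

We argue with variances instead. A map that rarely stretches cannot increase variance by much, and this remains true after conditioning on a Gaussian observation of $Z$. As $T$ nearly preserves the total variance, the observation must explain almost as much of $T(Z)$ as of $Z$. But a weak observation explains, to first order, only the linear part of a function.

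**Remark 7.3.** Some dependence on $\varepsilon$ is necessary. For $d=1$, the map $T(z)=z+\frac{\varepsilon}{2\pi}\sin(2\pi z/\varepsilon+t)$ has $r\le1$. Averaging over $t$ shows that $\mathrm{Var}\,T(Z)\ge V$ for some $t$.

## 8. Conclusion

In a log-concave latent model, AD certifies that learned features pair the two domains correctly, which no comparison of clean feature distributions can do. The certificate can be learned from polynomially many samples, whereas clean learners need exponentially many.

The results have limits. We show that a small score is attainable only when the maps $g_D$ nearly respect the attack geometry. The quantitative bound needs a small alignment radius, and its exponents are not optimized. The guarantee concerns AD itself, rather than the surrogate used in the experiments of [19]. We do not claim that (2) can be solved efficiently.

## Appendix A. Known results

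**Fact A.1 (standard).** A log-concave vector satisfies $\mathbb E|X|^4\le C(\mathbb E|X|^2)^2$. A centered log-concave variable $u$ with variance at most $K$ satisfies $\mathbb P(|u|>t)\le Ce^{-ct/\sqrt K}$. Linear images and convolutions preserve log-concavity. Poincaré constants are subadditive under convolution, and the constant of a product measure is the maximum over its factors.

**Fact A.2 ([14]; [7, Theorem 2.3, Proposition 3.2, Section 4]).** Let $X$ have a log-concave density that is smooth and positive on a closed ball and zero outside it. There is a positive semidefinite matrix field $\tau$ with $\mathbb E\tau(X)=\mathrm{Cov}\,X$ such that, for all smooth $u$ and unit $\theta$,
$$\mathrm{Var}\,u(X)\le\mathbb E\langle\tau\nabla u,\nabla u\rangle,\qquad\|\langle\tau(X)\theta,\theta\rangle\|_2\le32\,\mathrm{Var}\langle\theta,X\rangle .$$

**Fact A.3 ([2]).** Let the density of $\pi$ be $e^{-|z-x|^2/2\sigma^2}$ times a log-concave function. Then $\pi$ has Poincaré constant at most $\sigma^2$. The $\varepsilon$-neighborhood of a Borel set $E$ has measure at least $\Phi(\Phi^{-1}(\pi(E))+\varepsilon/\sigma)$, where $\Phi$ is the standard normal distribution function.

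**Fact A.4 ([3]).** For $d\ge2$, a map $\mathbb R^d\to\mathbb R^d$ that preserves one fixed positive distance is a rigid motion.

**Fact A.5 ([8, Theorems 4.8(8) and 4.18]).** Let $\mathcal M$ be a compact smooth submanifold of Euclidean space without boundary. Suppose that for all $x,y\in\mathcal M$, the distance from $y$ to the tangent plane at $x$ is at most $|x-y|^2/(2t)$. Then for $s<t$, the nearest-point projection onto $\mathcal M$ is well defined and $t/(t-s)$-Lipschitz on the $s$-neighborhood of $\mathcal M$.

## Appendix B. Proofs

### B.1. Proof of Theorem 7.1

We need four lemmas. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$, independent of the variable to which it is added.

**Lemma B.1.** *Let $X$ have a smooth, positive, log-concave density on $\mathbb R^d$. Let $F:\mathbb R^d\to\mathbb R^k$ be smooth and Lipschitz, and put $\xi=(\|\nabla F(X)\|^2-1)_+$. Then*
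$$\mathrm{Var}\,F(X)\le(1+32\|\xi\|_2)\,\mathrm{Var}\,X.$$

*Proof.* First condition $X$ on a ball. Summing Fact A.2 over the coordinates of $F$ gives
$$\mathrm{Var}\,F\le\mathbb E\,\mathrm{tr}(\nabla F\,\tau\,\nabla F^\top)\le\mathbb E[(1+\xi)\,\mathrm{tr}\,\tau].$$
Here $\mathbb E\,\mathrm{tr}\,\tau=\mathrm{Var}\,X$ and $\|\mathrm{tr}\,\tau\|_2\le32\,\mathrm{Var}\,X$. Apply Cauchy–Schwarz and let the radius tend to infinity. ∎

**Lemma B.2.** *Let $X$ have Poincaré constant at most $K$. Let $Y=\sqrt t\,AX+G$, where $A$ is a $d\times d$ matrix with $\|A\|\le1$. Every real $u=u(X)\in L^2$ satisfies*
$$\mathrm{Var}\,\mathbb E[u\mid Y]\le t\,|A\,\mathrm{Cov}(X,u)|^2+2t^2K^2\,\mathrm{Var}\,u .$$

*Proof.* Center $u$. Take a bounded measurable $\varphi$, and let $p(y)=\mathbb E\varphi(y+G)$. Then
$$\nabla p(y)=\mathbb E[\varphi(y+G)G],\qquad\nabla^2p(y)=\mathbb E[\varphi(y+G)(GG^\top-I)].$$
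The variables $G_i$, $(G_i^2-1)/\sqrt2$ and $G_iG_j$ for $i<j$ are orthonormal. Bessel's inequality therefore gives
$$|\nabla p(y)|^2+\tfrac12\|\nabla^2p(y)\|_F^2\le\mathbb E\varphi(y+G)^2 .$$
Put $v=\mathbb E\nabla p(\sqrt tAX)$ and $w^2=\mathbb E\|\nabla^2p(\sqrt tAX)\|_F^2$. It follows that $|v|^2+w^2/2\le\|\varphi(Y)\|_2^2$.

The function $q(x)=p(\sqrt tAx)-\sqrt t\langle v,Ax\rangle$ has $\mathbb E\nabla q(X)=0$. Two applications of the Poincaré inequality give
$$\mathrm{Var}\,q(X)\le K^2\,\mathbb E\|\nabla^2q(X)\|_F^2\le K^2t^2w^2.$$
Hence
$$\mathbb E[u\varphi(Y)]=\mathbb E[u\,p(\sqrt tAX)]\le\sqrt t\,|A\,\mathrm{Cov}(X,u)|\,|v|+Kt\|u\|_2\,w .$$
By Cauchy–Schwarz, this is at most $\big(t|A\,\mathrm{Cov}(X,u)|^2+2t^2K^2\|u\|_2^2\big)^{1/2}\|\varphi(Y)\|_2$. Take the supremum over $\varphi$. ∎

**Lemma B.3 (Infinitesimal rigidity).** *Let $X,F,\xi$ be as in Lemma B.1, with $k\ge d$ and with $X$ and $F(X)$ centered. Let $X$ have covariance $\Sigma\succeq I$, variance $V$ and Poincaré constant at most $K$. Suppose $\|\xi\|_2\le\delta$ and $\mathrm{Var}\,F\ge(1-\delta)V$, where $0<\delta\le1$. Then some linear isometry $U$ satisfies*
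$$\mathbb E|F(X)-UX|^2\le CK^2\sqrt\delta\,V.$$

*Proof.* Write $F(X)=BX+F_0$ with $B=\mathrm{Cov}(F,X)\Sigma^{-1}$, so that $F_0$ is uncorrelated with $X$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $B^\top B$ with eigenvalue below 1. Put $A=\Pi\Sigma^{-1}$ and $Y=\sqrt tAX+G$.

*Step 1: $Y$ explains nearly as much of $F$ as of $X$.* Given $Y$, the density of $X$ is smooth, positive and log-concave. Applying Lemma B.1 conditionally, and then Cauchy–Schwarz, gives
$$\mathbb E\,\mathrm{Var}(F\mid Y)\le\mathbb E\,\mathrm{Var}(X\mid Y)+32\delta\,\|\mathrm{Var}(X\mid Y)\|_2 .$$
By Jensen's inequality and Fact A.1, $\|\mathrm{Var}(X\mid Y)\|_2\le(\mathbb E|X|^4)^{1/2}\le CV$. The law of total variance now yields
$$\mathrm{Var}\,\mathbb E[F\mid Y]\ge\mathrm{Var}\,\mathbb E[X\mid Y]-C\delta V. \tag{3}$$

*Step 2: estimate both sides of (3).* We have $\mathbb E[XY^\top]=\sqrt t\,\Pi$ and $\mathbb E|\Pi Y|^2\le(1+t)\,\mathrm{tr}\,\Pi$. Comparing $\mathbb E[X\mid Y]$ with the predictor $\sqrt t\,\Pi Y$ gives
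$$\mathrm{Var}\,\mathbb E[X\mid Y]\ge2\sqrt t\,\mathbb E\langle X,\Pi Y\rangle-t\,\mathbb E|\Pi Y|^2\ge(t-t^2)\,\mathrm{tr}\,\Pi .$$
Next, $A\,\mathrm{Cov}(X,F)=\Pi B^\top$, and $\mathrm{Var}\,F\le(1+32\delta)V$ by Lemma B.1. Summing Lemma B.2 over the coordinates of $F$ gives
$$\mathrm{Var}\,\mathbb E[F\mid Y]\le t\,\mathrm{tr}(\Pi B^\top B)+Ct^2K^2V .$$
Insert both estimates into (3), divide by $t$, and choose $t=\sqrt\delta/K$. Since $\mathrm{tr}\,\Pi\le V$,
$$a:=\mathrm{tr}\,(I-B^\top B)_+\le CtK^2V+C\delta V/t\le CK\sqrt\delta\,V. \tag{4}$$

*Step 3: conclude.* Let $H=B^\top B-I$ and $|H|=H+2(-H)_+$. Since $\mathrm{Var}\,F=\mathbb E|F_0|^2+\mathrm{tr}(B^\top B\Sigma)$, Lemma B.1 gives
$$\mathbb E|F_0|^2+\mathrm{tr}(H\Sigma)\le32\delta V .$$
Take a polar decomposition $B=U(B^\top B)^{1/2}$ with $U$ an isometry. For $s\ge0$ we have $(s-1)^2\le|s^2-1|$, so $(B-U)^\top(B-U)\preceq|H|$. Using $\Sigma\preceq KI$, we obtain
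$$\mathbb E|F-UX|^2\le\mathbb E|F_0|^2+\mathrm{tr}(|H|\Sigma)\le32\delta V+2Ka .$$
The claim follows from (4). ∎

The last lemma lets us pass from a finite radius to derivatives.

**Lemma B.4.** *Let $\pi$ be as in Fact A.3, with support $\Omega$. Suppose $u,r\in L^2(\pi)$ satisfy $|u(z')-u(z)|\le\varepsilon r(z)$ whenever $z,z'\in\Omega$ and $|z-z'|\le\varepsilon$. Then*
$$\sqrt{\mathrm{Var}_\pi u}\le(\sigma+\varepsilon)\|r\|_{L^2(\pi)}.$$

*Proof.* Let $\Gamma\sim\mathcal N(0,\sigma^2)$. Choose nondecreasing $q,\tilde q$ such that $q(\Gamma)$ and $\tilde q(\Gamma)$ have the laws of $u$ and $u+\varepsilon r$ under $\pi$.

For each $a$, the set $\{u+\varepsilon r>a\}$ contains the open $\varepsilon$-neighborhood in $\Omega$ of $\{u>a\}$. Since $\{q>a\}$ is a half-line, Fact A.3 gives
$$\mathbb P(\tilde q(\Gamma)>a)\ge\mathbb P(q(\Gamma+\varepsilon)>a).$$
Thus $\tilde q(s)\ge q(s+\varepsilon)\ge q(s)$ for almost every $s$. Put $\Delta(s)=q(s+\varepsilon)-q(s)$. The monotone coupling minimizes the $L^2$ distance between two real laws, so
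$$\|\Delta(\Gamma)\|_2\le\|\tilde q(\Gamma)-q(\Gamma)\|_2\le\varepsilon\|r\|_{L^2(\pi)} .$$
The average $\bar q(s)=\varepsilon^{-1}\int_0^\varepsilon q(s+t)\,dt$ satisfies $\bar q'=\Delta/\varepsilon$ almost everywhere and $0\le\bar q-q\le\Delta$. The Gaussian Poincaré inequality for $\bar q$ therefore gives
$$\sqrt{\mathrm{Var}\,q(\Gamma)}\le(\sigma/\varepsilon+1)\|\Delta(\Gamma)\|_2.\qquad∎$$

**Proof of Theorem 7.1.** Center $T(Z)$. Put $\sigma=\varepsilon^{1/3}$ and $\delta'=3\Lambda\delta+4\Lambda^2\sigma^2$, so that $\sqrt{\delta'}\le2\Lambda(\sqrt\delta+\sigma)$. Every linear isometry has squared error at most $4\Lambda^2V$. This proves the theorem if $\delta'>1$, so assume $\delta'\le1$.

Let $X=Z+\sigma G$. Its density is smooth, positive and log-concave. Its covariance is at least $I$, its variance is at most $(1+\sigma^2)V$, and its Poincaré constant is at most $2K$. Let $\pi_x$ be the law of $Z$ given $X=x$, and put $F(x)=\mathbb E_{\pi_x}T$. Then $F$ is smooth, with
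$$\nabla F(x)=\sigma^{-2}\,\mathrm{Cov}_{\pi_x}(T,Z).$$

Put $b(x)=\|(r-1)_+\|_{L^2(\pi_x)}$, so that $b\le\Lambda$ and $\|b(X)\|_2\le\delta$. Fix unit vectors $\theta$ and $v$. Under $\pi_x$, Lemma B.4 bounds the standard deviation of $\langle\theta,T\rangle$ by $(\sigma+\varepsilon)(1+b(x))$. Fact A.3 bounds that of $\langle v,Z\rangle$ by $\sigma$. As $\varepsilon/\sigma=\sigma^2$, we get
$$\|\nabla F\|\le(1+\sigma^2)(1+b).$$
So $\tilde F=F/(1+\sigma^2)$ is Lipschitz, and $(\|\nabla\tilde F(X)\|^2-1)_+\le3\Lambda b(X)$ has $L^2$ norm at most $\delta'$.

Furthermore,
$$\mathbb E|T(Z)-F(X)|^2=\mathbb E\,\mathrm{Var}(T\mid X)\le\Lambda^2\,\mathbb E\,\mathrm{Var}(Z\mid X)\le\Lambda^2\sigma^2V .$$
Consequently,
$$\frac{\mathrm{Var}\,\tilde F(X)}{\mathrm{Var}\,X}\ge\frac{1-\delta-\Lambda^2\sigma^2}{(1+\sigma^2)^3}\ge1-\delta' .$$
Lemma B.3 gives an isometry $U$ with $\mathbb E|\tilde F(X)-UX|^2\le CK^2\sqrt{\delta'}\,V$. Finally,
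$$T(Z)-UZ=(T(Z)-F(X))+(F(X)-\tilde F(X))+\sigma UG+(\tilde F(X)-UX).$$
Each of the first three terms has squared $L^2$ norm at most $\Lambda^2\sigma^2V\le\sqrt{\delta'}\,V$. ∎

### B.2. What the adversarial discrepancy controls

**Lemma B.5.** *We have $\zeta(T_P(Z),T_Q(Z))\le\mathrm{disc}_{adv}(\psi)$. Also, $\mathbb E_D(r_\psi-1)^2\le12\Lambda J_0(\psi)$ for $D=P,Q$.*

*Proof.* For the first claim, take $c'=0$ and $c''(y)=(\langle\theta,y\rangle-t,0,\dots,0)$.

For the second, take $c'(y)=(y,0)$ and $c''(y)=(y,b\varepsilon)$ with $b\in\{0,1\}$. The adversarial loss is then $\varepsilon(r_\psi^2+b^2)^{1/2}$. Define
$$\kappa(r)=\sqrt{2(r^2+1)}-r-1=\frac{(r-1)^2}{\sqrt{2(r^2+1)}+r+1}.$$
The two choices of $b$ give $|(\mathbb E_P-\mathbb E_Q)\kappa(r_\psi)|\le3\,\mathrm{disc}_{adv}(\psi)/\varepsilon$. On $[0,\Lambda]$ we have $(r-1)^2/(4\Lambda)\le\kappa(r)\le|r-1|$, and the claim follows. ∎

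**Lemma B.6.** *If $\zeta(X,X')\le s$, then $|\mathbb EX-\mathbb EX'|\le s$. Let $u,v$ be the centered versions of $\langle\theta,X\rangle,\langle\theta,X'\rangle$ for a unit $\theta$, and suppose they have finite third moments. For $j\in\{2,3\}$ and $L>0$,*
$$|\mathbb Eu^j-\mathbb Ev^j|\le2jsL^{j-1}+\mathbb E|u|^j\mathbb 1_{|u|>L}+\mathbb E|v|^j\mathbb 1_{|v|>L}.$$

*Proof.* Letting $t\to-\infty$ in the definition of $\zeta$ proves the first claim. Put $k_u(t)=\mathbb E|u-t|-|t|$, so that $|k_u-k_v|\le2s$. We have $k_u(t)=2\mathbb E(u-t)_+$ for $t\ge0$, and $k_u(t)=2\mathbb E(t-u)_+$ for $t\le0$. By Fubini's theorem,
$$\mathbb Eu^2=\int k_u(t)\,dt,\qquad\mathbb Eu^3=3\int t\,k_u(t)\,dt.$$
In each formula, the range $|t|>L$ contributes at most $\mathbb E|u|^j\mathbb 1_{|u|>L}$ in absolute value. On $[-L,L]$, use $|k_u-k_v|\le2s$. ∎

### B.3. Proofs of Propositions 4.3 and 4.4

**Proof of Proposition 4.3.** Since $g_D$ is 1-Lipschitz, for $D=P,Q$ and $z\in\Omega$ we have
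$$\Omega\cap B(z,\varepsilon)\subset\psi^*(N(g_D(z)))\subset\Omega\cap B(z,(1+s)\varepsilon).$$
By convexity, each point of the largest set is within $s\varepsilon$ of the smallest. So for any $c',c''$, the adversarial losses at $g_P(z)$ and $g_Q(z)$ differ by at most $s\varepsilon$. Hence $\mathrm{disc}_{adv}(\psi^*)\le s\varepsilon$.

As $\mathbb E|Z-z|^2\ge1\ge\varepsilon^2$, the convex set $\Omega$ contains a point at distance exactly $\varepsilon$ from $z$. Thus $1\le r_{\psi^*}\le1+s$ on $g_P(\Omega)$. Finally, $\mathrm{Var}_P\,\psi^*=V$. ∎

**Proof of Proposition 4.4.** Write $T=T_Q$. Lemma B.5 uses neither log-concavity nor $\varepsilon\le1$. It shows that $T$ preserves $\mu$, and that $r_\psi=1$ holds $Q$-almost surely. By continuity of $T$ and positivity of the density,
$$\{(z,z'):|z-z'|\le\varepsilon\}\subset\{(z,z'):|Tz-Tz'|\le\varepsilon\}.$$
These two sets have equal $\mu\otimes\mu$ measure. The open set $\{|z-z'|>\varepsilon,\ |Tz-Tz'|<\varepsilon\}$ is therefore null, and hence empty. By continuity, $|z-z'|=\varepsilon$ implies $|Tz-Tz'|=\varepsilon$. Apply Fact A.4. ∎

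### B.4. Proof of Theorem 4.5

Write $J=J(\psi)$ and $\kappa=K\Lambda^2J$. We check the hypotheses of Theorem 7.1 for $T_P$ and $T_Q$, with $\delta=15\sqrt\kappa$.

Since $g_D$ is 1-Lipschitz, the function $r$ associated with $T_D$ is at most $r_\psi\circ g_D$. Lemma B.5 gives $\|(r(Z)-1)_+\|_2\le\sqrt{12\Lambda J}\le\delta$.

For $T_P$, the variance hypothesis follows from the definition of $J$. For $T_Q$ it is vacuous if $\kappa>1$. If $\kappa=0$, it holds because $T_P(Z)$ and $T_Q(Z)$ have the same law.

Now let $0<\kappa\le1$, and let $u$ be a centered coordinate of $T_P(Z)$ or $T_Q(Z)$. The Poincaré inequality gives $\mathbb Eu^2\le K\Lambda^2$ and $\mathrm{Var}(u^2)\le4K\Lambda^2\,\mathbb Eu^2$. Thus $\mathbb Eu^4\le5K^2\Lambda^4$. Apply Lemma B.6 with $s=J$ and $L=(K^2\Lambda^4/J)^{1/3}$. The variances of corresponding coordinates differ by at most
$$4JL+10K^2\Lambda^4/L^2=14\kappa^{2/3}.$$
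Hence $\mathrm{Var}\,T_Q(Z)\ge(1-J)V-14\kappa^{2/3}d\ge(1-\delta)V$.

Theorem 7.1 now gives rigid motions with
$$\|T_D(Z)-R_D(Z)\|_2\le CK\Lambda^{3/2}(\kappa^{1/8}+\varepsilon^{1/6})\sqrt V\le\mathcal E .$$
By Lemma B.5 and the triangle inequality, $\zeta(R_P(Z),R_Q(Z))\le J+2\mathcal E\le3\mathcal E$. Applying the definition of $\omega$ to $R_P^{-1}R_Q$ gives $\|R_P(Z)-R_Q(Z)\|_2\le\omega(3\mathcal E)$. The bound on $\mathrm{mis}(\psi)$ follows. ∎

### B.5. Proofs of Proposition 4.7 and Corollary 4.8

**Proof of Proposition 4.7.** Let $R(z)=Uz+b$ satisfy $\zeta(R(Z),Z)\le s$. Lemma B.6 gives $|b|\le s$. By compactness, every sequence of such motions with $s\to0$ has a subsequence converging to a symmetry of $\mu$. So $\omega(s)\to0$ if the identity is the only symmetry. Conversely, any other symmetry gives $\omega(0)>0$.

For the quantitative bound, apply Lemma B.6 with $L=C\sqrt K\log(2/s)$, and bound the tails by Fact A.1. For each unit $\theta$, the second and third moments of $\langle\theta,Z\rangle$ and $\langle U^\top\theta,Z\rangle$ then differ by at most
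$$\nu=CK^{3/2}s\log^2(2/s).$$
In particular, $\|\Sigma U^\top-U^\top\Sigma\|\le\nu$.

Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $a$, and put $w=U^\top e$. Then $|(\Sigma-aI)w|\le\nu$. By the eigenvalue gap, $w$ is within $\sqrt2\,\nu/\gamma$ of $e$ or of $-e$.

The odd function $\theta\mapsto\mathbb E\langle\theta,Z\rangle^3$ is $CK^{3/2}$-Lipschitz on the unit ball. In the case of $-e$, this forces $2\gamma\le\nu+CK^{3/2}\nu/\gamma$, and so $1\le CK^{3/2}\nu/\gamma^2$. In both cases, $|w-e|\le CK^{3/2}\nu/\gamma^2$. Sum the squares over an eigenbasis, and use $\|R(Z)-Z\|_2\le s+\sqrt K\,\|U-I\|_F$. ∎

**Proof of Corollary 4.8.** The triangle inequality and the definition of AD give
$$\begin{aligned}\mathrm{err}^{adv}_Q(h,f_Q)&\le\mathrm{err}^{adv}_Q(h,h)+\mathrm{err}_Q(h,f_Q)\\&\le\mathrm{err}^{adv}_P(h,f_P)+\mathrm{err}_P(h,f_P)+\mathrm{disc}'_{adv}+\mathrm{err}_Q(h,f_Q).\end{aligned}$$
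Clearly $\mathrm{err}_P(h,f_P)\le\mathrm{err}_P^{(\rho)}$. The points $g_P(Z)$ and $g_Q(Z)$ have the same label, so
$$\mathrm{err}_Q(h,f_Q)\le\mathrm{err}_P^{(\rho)}+\mathbb P(|T_P(Z)-T_Q(Z)|>\rho).$$
Apply Markov's inequality and Theorem 4.5. ∎

### B.6. Proof of Theorem 5.1

Subtracting a constant from a loss does not change AD. So AD is a supremum over the test functions
$$\phi(x)=\sup_{a\in N(x)}|A'\psi(a)-A''\psi(x)+b|-|b|,\qquad\|A'\|,\|A''\|\le1,$$
which are bounded by $2M$ in absolute value. For $b\ne0$ we have
$$0\le|v+b|-|b|-\langle v,b\rangle/|b|\le|v|^2/(2|b|).$$
Hence projecting $b$ onto the ball of radius $CM^2/(\varepsilon\eta)$ changes $\phi$ by at most $c\,\varepsilon\eta$.

The function $\phi$ is 2-Lipschitz in $\psi$ and in $b$, and $M$-Lipschitz in $A'$ and in $A''$. Thus the class of all $\phi$ has a uniform $c\,\varepsilon\eta$-cover whose log-cardinality is at most
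$$\log\mathcal N(c\,\varepsilon\eta/M)+Cd^2\log(M/\varepsilon\eta).$$
The function $\varepsilon|r_\psi-1|$ is bounded by $3M$ and is 2-Lipschitz in $\psi$. The true and empirical variances are $4M$-Lipschitz in $\psi$. The empirical variance has bounded differences $CM^2/m$ and bias at most $M^2/m$.

Apply the inequalities of Hoeffding and McDiarmid, with a union bound over the covers. With probability at least $1-\alpha$, every $\psi\in\Psi$ satisfies
$$|\hat J_0(\psi)-J_0(\psi)|\le\eta,\qquad|\widehat{\mathrm{Var}}_P\,\psi-\mathrm{Var}_P\,\psi|\le\eta .$$
On this event $\psi^*$ is feasible in (2). Therefore $J_0(\hat\psi)\le3\eta$, and
$$\mathrm{Var}_P\,\hat\psi\ge\mathrm{Var}_P\,\psi^*-3\eta\ge(1-4\eta)V.$$
This gives $J(\hat\psi)\le7\eta$. The last claim follows from Theorem 4.5, Proposition 4.7 and $V\le Kd$. ∎

### B.7. Proof of Theorem 6.1

*The latent law.* Take $Z$, $S$ and the labels from Example 4.1. Each $W_i$ has mean $14/9$, variance $13/162$ and third central moment $-19/3645$. Hence $\Sigma\succeq I$ and $\gamma\ge c/d$. Fact A.1 gives $K\le C$. Also, $\Omega\subset[-3,3]^d$, and each $Z_i$ has density at most $1/3$.

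*The embedding.* Fix a smooth embedding $h:\mathbb R/12\mathbb Z\to\mathbb R^{100}$ with nonnegative coordinates, unit norm and constant speed $v$, such that $h(s)\perp h(s')$ whenever $\mathrm{dist}(s,s')\ge1/2$.

To obtain one, take the 100 integer translates of $e^{-1/(4-t^2)}\mathbb 1_{|t|<2}$ on $\mathbb R/100\mathbb Z$. Normalize the resulting vector, and reparametrize at constant speed. Ratios of consecutive positive coordinates have nonvanishing derivative, so this is an embedding. By periodicity, an arc of $t$-length 4 has $s$-length $0.48$, which gives the orthogonality.

Define
$$g(z)=v^{-1}\,h(z_1)\otimes\cdots\otimes h(z_d).$$
Since $h\perp h'$, this is an isometric embedding of the flat torus. Its second derivative in any unit direction has norm at most $C$, because the mixed terms for distinct pairs of coordinates are orthogonal. The bound $0\le\langle h(s),h(s')\rangle\le e^{-c\,\mathrm{dist}(s,s')^2}$ gives
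$$|g(z)-g(z')|\ge c\min(\mathrm{dist}(z,z'),1).$$
Since $|g|=1/v$, the distance from $g(z')$ to the tangent plane at $g(z)$ is at most $C\min(\mathrm{dist}(z,z')^2,1)$. This is at most $C|g(z)-g(z')|^2$, so Fact A.5 applies with $t=c$.

*The family.* Let $\mathcal X=\mathbb R^d\times\mathbb R^{100^d}$. Put $g_P(z)=(z,0)$ and $g_Q(z)=(0,Og(z))$, where $O$ is an orthogonal matrix. The two images are at least $1/v$ apart.

On a $c$-neighborhood of $g_P(\Omega)$, let $\psi^*$ project the first component onto $\Omega$. On a $c$-neighborhood of $g_Q(\Omega)$, let $\psi^*$ project onto the embedded torus, read off the coordinates in $(-6,6)^d$, and project these onto $\Omega$.

By Fact A.5, projection onto the torus lengthens a segment inside an attack ball by a factor of at most $1+C\varepsilon$. Since the embedding preserves lengths, $r_{\psi^*}\le1+C\varepsilon$ on both images. Proposition 4.3 gives $J(\psi^*)\le C\varepsilon$.

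The same argument gives Lipschitz constant 2 for pairs at distance at most $c$. Other pairs are handled by $\mathrm{diam}\,\Omega\le5\sqrt d$. Let $\psi^\circ$ equal $\psi^*$ near the source and $S\circ\psi^*$ near the target. Both maps are $C\sqrt d$-Lipschitz. Extend them to $\mathcal X$ by Kirszbraun's theorem, followed by projection onto $\Omega$.

A problem of the family is a pair $(O,j)$ with $j\in\{1,2\}$. Its class is $\Psi=\{\psi_1,\psi_2\}$, where $\psi_j=\psi^*$ and $\psi_{3-j}=\psi^\circ$.

*Part 1.* We have $\mathrm{mis}(\psi^*)=0$ and $\mathrm{mis}(\psi^\circ)\ge c$. Apply Theorem 5.1 with a constant $\beta<c$ and with $\eta=C\varepsilon$ a sufficiently small inverse polynomial in $d$.

*Part 2.* Draw $O$ from the Haar measure, and draw $z_0,\dots,z_n$ independently from $\mu$, where index 0 is the test point. Use the target latents $z_i$ when $j=1$, and $Sz_i$ when $j=2$. Both are samples from $\mu$.

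In both cases, the values of $(\psi_1,\psi_2)$ at the $i$-th target input are $(z_i,Sz_i)$. The source observations are also the same. The two test labels are opposite.

Two independent latents differ by less than $1/2$ in every coordinate with probability at most $3^{-d}$. So with probability at least $1-(n+1)^23^{-d}\ge3/4$, each of the families $(g(z_i))_i$ and $(g(Sz_i))_i$ is orthogonal. Given such latents, the target inputs form a uniformly random orthogonal frame with lengths $1/v$, whichever $j$ is used.

On this event the learner's observations have the same conditional law in the two cases, so its two error probabilities sum to 1. Its error, averaged over $(O,j)$, is therefore at least $3/8$. ∎

## References

[1] E. Arias-Castro, B. Pelletier, On the convergence of maximum variance unfolding, J. Mach. Learn. Res. 14 (2013).

[2] D. Bakry, M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. 123 (1996).

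[3] F.S. Beckman, D.A. Quarles, On isometries of Euclidean spaces, Proc. Amer. Math. Soc. 4 (1953).

[4] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J.W. Vaughan, A theory of learning from different domains, Mach. Learn. 79 (2010).

[5] S. Buchholz, B. Schölkopf, Robustness of nonlinear representation learning, in: ICML, 2024.

[6] Y. Deng, N. Gazagnadou, J. Hong, M. Mahdavi, L. Lyu, On the hardness of robustness transfer: a perspective from Rademacher complexity over symmetric difference hypothesis space, arXiv:2302.12351, 2023.

[7] M. Fathi, Stein kernels and moment maps, Ann. Probab. 47 (2019); arXiv:1804.04699.

[8] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959).

[9] Y. Ganin et al., Domain-adversarial training of neural networks, J. Mach. Learn. Res. 17 (2016).

[10] I. Gulrajani, T. Hashimoto, Identifiability conditions for domain adaptation, in: ICML, 2022.

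[11] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

[12] D. Horan, E. Richardson, Y. Weiss, When is unsupervised disentanglement possible?, in: NeurIPS, 2021.

[13] F. Johansson, D. Sontag, R. Ranganath, Support and invertibility in domain-invariant representations, in: AISTATS, 2019.

[14] B. Klartag, Logarithmically-concave moment measures I, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, 2014.

[15] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inven. Anal. (2023).

[16] W. Nelson, M. Fumero, T. Karaletsos, F. Locatello, Statistical and structural identifiability in representation learning, arXiv:2603.11970, 2026.

[17] L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, G. Facciolo, Beyond Gaussian worlds: latent geometry matters for JEPAs, arXiv:2609.21656, 2026.

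[19] L. Shi, W. Liu, Adversarially robust unsupervised domain adaptation, Artif. Intell. 347 (2025) 104383.

[20] S. Shrestha, X. Fu, Towards identifiable unsupervised domain translation: a diversified distribution matching approach, in: ICLR, 2024.

[21] S. Syrota, A. Lopez I Serrano, J. Franck, S. Hauberg, Identifiable alignment of unpaired representations, arXiv:2611.11460, 2026.

[22] K.Q. Weinberger, L.K. Saul, Unsupervised learning of image manifolds by semidefinite programming, Int. J. Comput. Vis. 70 (2006).

[23] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon, On learning invariant representations for domain adaptation, in: ICML, 2019.
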